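# Unbounded Best-First Minimax and Descent Minimax Can Expand a Constant Fraction of the Game Tree under Arbitrarily Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This article is about the cost of solving a game with Unbounded Best-First Minimax or Descent Minimax. With the completion technique, both algorithms are known to solve any finite game in a number of iterations linear in the number of states. One may expect their pruning to give a far better bound when the evaluation function is nearly exact.

We show that it does not, on the classical random model of games. Take the complete $b$-ary tree of depth $d$ with independent win/loss leaves at the critical probability, and evaluate each state by its true value plus independent Gaussian noise of any fixed variance $\sigma^2\in(0,1]$. With high probability, both algorithms need $\Theta(b^d)$ iterations. Once $d$ exceeds a constant times $1/\sigma^2$, the expected fraction of the tree that they expand is $e^{-\Theta(1/\sigma^2)}$, up to constant factors.

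We also construct complete $b$-ary games on which they need $b^d/d^{O(1)}$ iterations with high probability, under any i.i.d. atomless noise in $(-1,1)$. There, the evaluation predicts the winner of every state correctly.

With the same evaluations, depth-first search has a branching factor close to $\sqrt b$ in the first case (for small $\sigma$), and equal to $\sqrt b$ in the second.

## 1 Introduction

Unbounded Best-First Minimax [Korf and Chickering, 1996] searches a game by repeatedly extending its current best line of play. Descent Minimax [Cohen-Solal, 2020] extends that line all the way to the end of the game. Both are used with *completion*, a technique that marks the states whose value has been proved and removes them from the search.

Cohen-Solal [2026] placed the two algorithms in a class, the *Unbounded Minimax-based algorithms*, and proved that each member solves a game with state set $\mathcal S$ in at most $2|\mathcal S|$ iterations. That article also points out that exact pruning spares the two algorithms a full exploration of the game. The bound, however, takes no advantage of pruning or of the evaluation function.

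There is much room for a better bound. A win/loss game on the complete $b$-ary tree of depth $d$ has about $b^d$ states, but its value has a proof of size $O(b^{d/2})$. Depth-first search finds such a proof as soon as the evaluation ranks winning moves above losing ones.

We show that the linear bound is nevertheless optimal up to a constant factor for the two algorithms, on almost every critical random game and with an arbitrarily small fixed amount of Gaussian noise. For example, on the critical binary game with noise of standard deviation $1/3$, the expected numbers of expanded states are as follows.

| Algorithm | Uses the evaluation | Expanded states |
|---|---|---|
| Depth-first, moves ordered by the evaluation | yes | $O(1.415^d)$ |
| Depth-first, left to right [Pearl, 1980] | no | $\Theta((1.618\ldots)^d)$ |
| Unbounded Best-First Minimax, Descent | yes | $\Theta(2^d)$ |

Gaussian noise occasionally gives an evaluation the wrong sign. Our second result shows that, on suitably constructed games, almost the same cost arises from bounded independent noise that never does so.

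The cause is oscillation. While a subtree is searched, its value reaches more and more extreme highs and lows, and each new extreme makes one of the players turn to a sibling. We prove that, outside the lowest levels, this brings the search to almost every state before the root is resolved.

Section 2 reviews earlier work. Section 3 defines the games and the evaluations, and Section 4 the algorithms. Section 5 describes the oscillations exactly, and Section 6 states the bounds. The proofs are in the Appendix.

## 2 Related Work

The best case of Alpha-Beta on a uniform tree is of order $b^{d/2}$, and no exact algorithm does better [Knuth and Moore, 1975]. An adversary who chooses the leaves can force a deterministic algorithm to read all of them. That classical argument applies neither to random games nor to algorithms that are given an accurate evaluation. Indeed, a random move order already brings the worst-case branching factor below $b$ [Saks and Wigderson, 1986].

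Pearl [1980] analyzed trees with independent win/loss leaves. At the critical probability $\xi$ defined below, left-to-right search has branching factor $\xi/(1-\xi)<b$, which is optimal without an evaluation function [Tarsi, 1983]. The fixed-depth best-first algorithm SSS* [Stockman, 1979] has the same branching factor as Alpha-Beta on Pearl's trees [Roizen and Pearl, 1983]. Unbounded best-first search thus behaves quite differently from its fixed-depth counterpart. Delattre and Fournier [2017] study a Monte Carlo solver on a generalization of Pearl's model. Boige et al. [2025] criticize its independence assumption and analyze depth-first solvers on correlated games. Our second lower bound uses a fixed game and does not assume independent leaves.

Unbounded Best-First Minimax and its variants have mainly been compared with other algorithms by experiment [Korf and Chickering, 1996; Shoham and Toledo, 2002; Cohen-Solal, 2025]. The closest theoretical results are the completeness theorems and the $2|\mathcal S|$ bound of Cohen-Solal [2021; 2026]. We know of no earlier lower bound for these algorithms, beyond the size of a proof, under an accurate randomly perturbed evaluation. For single-agent search, Asai [2026] analyzes greedy best-first search with independent noise added to the exact heuristic.

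We borrow two ideas. The recursive implementation of Korf and Chickering searches a subtree for as long as its value stays between two bounds, and we use such windows as a tool of analysis. The amplification of a small bias near the unstable fixed point of the minimax recursion appears in Pearl [1980] and Valiant [1984]. What we add is an exact recursion for the side on which a window is left, and the construction of nested windows that are left on alternating sides.

## 3 Uniform Games and Noisy Evaluations

### 3.1 Uniform Games

Fix $b\ge2$. Every game in this article is played on the complete $b$-ary tree of depth $d$, so $b^d\le|\mathcal S|<2b^d$. The *height* of a state is its distance to the leaves. The *mover* of a state is player 1 (who maximizes) at even heights and player 2 (who minimizes) at odd heights.

Each leaf has a gain in $\{-1,+1\}$, and $M(s)$ denotes the minimax value of $s$. A state is *won* if $M(s)$ is the outcome that its mover prefers, and *lost* otherwise.

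Let $\xi\in(1/2,1)$ be the solution of $\xi^b=1-\xi$.

**Definition 1.** In the *critical game*, the gains of the leaves are independent, and each equals $+1$ with probability $\xi$.

A non-terminal state is lost exactly when all its children are won. Hence every state of the critical game is won with probability $\xi$. We set
$$g(x)=1-x^b,\qquad \lambda=-g'(\xi)=b\xi^{b-1},\qquad \kappa=\frac{\ln\lambda}{2\ln b}.$$
Bernoulli's inequality gives $\xi<b/(b+1)$, so $\lambda=b(1-\xi)/\xi>1$. Also $\lambda<b$, and therefore $0<\kappa<1/2$.

### 3.2 Evaluations

An evaluation $f$ assigns a real number to each non-terminal state.

**Definition 2.** Let $0<\delta\le1$. A random evaluation is *$\delta$-regular* if there are four atomless laws $\mu_{1,+},\mu_{1,-},\mu_{2,+},\mu_{2,-}$ such that:

- given the gains, the values $f(s)$ are independent, and the law of $f(s)$ is the one indexed by the mover of $s$ and the sign of $M(s)$;
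- for any two of these laws $\mu,\mu'$ and any half-line $J$ with $\mu(J)\le\delta$, we have $\mu'(J)\le\mu(J)^{1-\kappa/3}$.

The second condition constrains only the far tails. An i.i.d. atomless evaluation, which carries no information, is $1$-regular. Our main example is the *Gaussian evaluation* $f(s)=M(s)+\sigma Z(s)$, where the $Z(s)$ are independent standard normal variables.

### 3.3 Other Notation

We write $I$ for the number of iterations and $N$ for the number of expanded states when the root becomes resolved. The letters $c$ and $C$ denote positive constants that depend only on $b$ and may differ between statements. The constants in $O(\cdot)$ in the statements and proofs below also depend only on $b$.

## 4 Algorithms

### 4.1 Unbounded Best-First Minimax and Descent with Completion

Completion compares states first by their proved value and then by their heuristic value. Without draws, this information fits in one extended real number $V(s)$. It is $+\infty$ or $-\infty$ if $s$ is resolved, according to $M(s)$, and it is the current heuristic value otherwise.

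Initially, the leaves are resolved and $V(s)=f(s)$ for the other states. To *back up* $s$ is to set $V(s)$ to the maximum or minimum of the values of its children, according to its mover.

We treat both algorithms at once. Fix $q\in[0,1]$, and give each state an independent coin that shows heads with probability $q$. The algorithm $\mathrm{BF}_q$ visits the root repeatedly until it is resolved. Each visit to the root is an *iteration*.

> **Visit to an unresolved state $s$.**
> 1. If $s$ is not yet expanded, expand it and back it up. If $s$ is now resolved, or if its coin shows tails, end this first visit.
> 2. Visit the best unresolved child of $s$, then back up $s$.

On our games, $\mathrm{BF}_0$ is Unbounded Best-First Minimax with completion and $\mathrm{BF}_1$ is Descent with completion. We assume that distinct states have distinct evaluations, which holds almost surely in all our models. Tie-breaking then plays no role.

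The child visited in step 2 has value $V(s)$, since $V(s)$ is finite. Each iteration expands at least one state, and at most one state of each height. Hence, for every $h$,
$$\#\{\text{expanded states of height }h\}\le I\le N\le b^d.\tag{1}$$

### 4.2 A Depth-First Member of the Class

The class of Cohen-Solal [2026] allows any rule for choosing an unresolved child in step 2. Let $\mathrm{DF}$ choose an unresolved child that is already expanded if there is one, and the best unresolved child otherwise. It solves the children one at a time, in the order given by $f$. It is therefore Alpha-Beta for win/loss games, with move ordering.

## 5 Oscillations of the Search

The effect of a visit to $s$ depends only on the subtree of $s$. For non-terminal $s$, we can thus define $V_t(s)$ as its value after $t$ visits by $\mathrm{BF}_q$, with $V_0(s)=f(s)$. We continue this sequence until $s$ is resolved, even if the search from the root makes fewer visits to $s$.

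A *window* is a bounded open interval $W=(\alpha,\beta)$. The *side* of a value outside $W$ is $+1$ if it is at least $\beta$, and $-1$ if it is at most $\alpha$. A side is *favorable* at $s$ if the mover of $s$ prefers it.

**Definition 3.** For non-terminal $s$, let $\tau_W(s)$ be the first $t\ge1$ with $V_t(s)\notin W$, and let $Y_W(s)$ be the side of that value. For a leaf, let $Y_W(s)=M(s)$.

A non-terminal child $y$ of $s$ is *immediate* if the coin of $s$ shows heads and $y$ is the best child of $s$ according to $f$. If $y$ is non-terminal, is not immediate, and has $f(y)\notin W$, let $X_W(y)$ be the side of $f(y)$. In all other cases, let $X_W(y)=Y_W(y)$.

The search interleaves the children in a complicated order, but the exit sides obey a simple recursion:

**Lemma 4.** For non-terminal $s$, $Y_W(s)$ is the maximum (for mover 1) or the minimum (for mover 2) of $X_W(y)$ over the children $y$ of $s$.

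Moreover, suppose that $s$ has height at least $2$ and that $Y_W(s)$ is unfavorable at $s$. Then the first $\tau_W(s)$ visits to $s$ include $\tau_W(y)$ visits to each child $y$ with $f(y)\in W$.

The second assertion lets us follow the search down the tree. Fix $1\le h<d$ and windows $W_h\subseteq W_{h+1}\subseteq\dots\subseteq W_{d-1}$. Call a state $y$ of height $j\in[h,d-1]$ *good* if $f(y)\in W_j$ and $Y_{W_j}(y)$ is favorable at $y$, and *bad* otherwise. Let $B_j$ be the fraction of the states of height $j$ that are bad.

**Lemma 5.** A state of height $h$ is expanded by $\mathrm{BF}_q$ if none of its proper ancestors has a bad child. Consequently, the fraction of the states of height $h$ that are never expanded is at most $b\sum_{j=h}^{d-1}B_j$.

## 6 Cost of Resolving the Root

We need nested windows that are usually left upward at even heights and downward at odd heights. We first show that the long-term behavior of a perturbed orbit of $g$ is decided by one weighted sum of the perturbations:

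**Lemma 6.** There is $C$ with the following property. Let $(p_i)_{i\ge0}$ be a sequence in $[0,1]$ with $p_0=\xi+e_0$ and $p_i=g(p_{i-1})+e_i$ for $i\ge1$, where $|e_i|\le\gamma$ and $0<\gamma\le1/C$. Suppose that $S=\sum_{i\ge0}(-\lambda)^{-i}e_i$ satisfies $|S|\ge C\gamma^{3/2}$.

Then $p_i\ge1-C\gamma$ for every $i\ge C\ln(1/\gamma)$ with $(-1)^iS>0$.

We apply this to the exit sides of one window $W$. Fix an even height $k$. Consider a model, defined for all depths, in which the states of any given height at least $k$ are the roots of i.i.d. subtrees. A subtree includes its gains, evaluations and coins, and its law depends only on its height. For a state $y$ of height $k+i$, let:

- $p_i$ be the probability that $Y_W(y)$ is favorable;
- $U_i$ be the probability that $f(y)$ is outside $W$ on the favorable side and $Y_W(y)$ is unfavorable;
- $D_i$ be the probability that $f(y)$ is outside $W$ on the unfavorable side and $Y_W(y)$ is favorable.

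For leaves we put $U_i=D_i=0$.

**Proposition 7.** There is $C_0$, depending only on $b$, with the following property. Let $0<\gamma\le1/C_0$, and suppose that:

1. $\Pr(f(y)\notin W)\le\gamma$ for every non-terminal $y$ of height at least $k$;
2. $|p_0-\xi|\le\gamma$;
3. for every $i\ge0$ there are $u_i,l_i\in[0,\gamma]$ such that $|U_i-(1-p_i)u_i|$ and $|D_i-p_il_i|$ are at most $\gamma\min(1,b^i\gamma)$.

Put
$$\Delta=p_0-\xi+\sum_{i\ge0}(-\lambda)^{-i}\big((1-\xi)u_i-(1-q)\xi\,l_i\big).$$
If $|\Delta|\ge C_0\gamma^{1+\kappa}$, then $p_i\ge1-C_0\gamma$ for every $i\ge C_0\ln(1/\gamma)$ with $(-1)^i\Delta>0$.

Moving the two ends of the window in turn makes the sign of $\Delta$ alternate. This gives the main result:

**Theorem 8.** There are $c,C$ such that the following holds for every $q\in[0,1]$. Run $\mathrm{BF}_q$ on the critical game of depth $d>C\ln(2/\delta)$ with a $\delta$-regular evaluation.

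1. A given state of height $h\ge C\ln(2/\delta)$ is expanded with probability at least $1-e^{-ch}$.
2. With probability at least $1-Ce^{-cd}$, we have $I\ge(\delta/2)^C\,b^d$.

The first bound does not depend on $d$: however deep the game is, substantial pruning occurs only in a bounded number of levels above the leaves. For Gaussian noise, we also determine how the constant factor depends on the noise:

**Corollary 9.** There are $c,C$ such that, for $q\in[0,1]$, $0<\sigma\le1$ and $d\ge C/\sigma^2$, the algorithm $\mathrm{BF}_q$ on the critical game with the Gaussian evaluation satisfies
$$e^{-C/\sigma^2}\,b^d\le\mathbb E I\le\mathbb E N\le Ce^{-c/\sigma^2}\,b^d.$$
Moreover, $I\ge e^{-C/\sigma^2}b^d$ with probability at least $1-Ce^{-cd}$.

We next consider evaluations that never have the wrong sign:

**Theorem 10.** There is $C$ such that, for every $d\ge C$, some fixed win/loss game on the complete $b$-ary tree of depth $d$ has the following property. Let $q\in[0,1]$ and $f(s)=M(s)+Z(s)$, where the $Z(s)$ are i.i.d. with any atomless law on $(-1,1)$. Then $\mathrm{BF}_q$ performs at least $b^d/d^C$ iterations with probability at least $1-Cd^{-4}$.

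Neither the game nor the constant depends on the noise, whose amplitude may be arbitrarily small.

Finally, both lower bounds come from the choice of the best child, since changing only that rule removes them:

**Proposition 11.** On the critical game with the Gaussian evaluation, $\mathrm{DF}$ satisfies
$$\mathbb E N=O\Big(\big(\sqrt b+(b-1)e^{-1/\sigma^2}\big)^d\Big).$$
On any win/loss game on the complete $b$-ary tree, if $f$ always has the sign of $M$, then $\mathrm{DF}$ satisfies $N=O(b^{d/2})$.

## 7 Conclusion

The completeness theorem bounds the number of iterations of Unbounded Best-First Minimax and Descent by a multiple of the number of states. We have shown that this order is attained on typical critical games under any fixed small Gaussian noise. It is also attained, up to a polylogarithmic factor, on explicit games under bounded noise that never changes the predicted winner. A depth-first member of the same class avoids this cost.

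These results concern the time needed to resolve the root, and do not measure playing strength under a time limit. The constants are not optimized, so the depths at which the bounds take effect may be large. We have not treated correlated evaluation errors, non-critical leaf probabilities, or rules that decide adaptively whether to continue an iteration. It would be useful to find a selection rule that keeps the playing strength of best-first search and the solving cost of depth-first search.

## References

- M. Asai. Expected-case behavior of greedy best first search. arXiv:2612.04456, 2026.
- R. Boige, A. Boumaza, and B. Scherrer. AlphaBeta is not as good as you think: a simple class of synthetic games for a better analysis of deterministic game-solving algorithms. arXiv:2506.21996, 2025.
- Q. Cohen-Solal. Learning to play two-player perfect-information games without knowledge. arXiv:2008.01188, 2020.
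- Q. Cohen-Solal. Completeness of unbounded best-first game algorithms. arXiv:2109.09468, 2021.
- Q. Cohen-Solal. Study and improvement of search algorithms in two-players perfect information games. arXiv:2505.09639, 2025.
- Q. Cohen-Solal. Completeness of Unbounded Best-First Minimax and Descent Minimax. arXiv:2603.24572, 2026.
- S. Delattre and N. Fournier. On Monte-Carlo tree search for deterministic games with alternate moves and complete information. arXiv:1704.04612, 2017.
- D. E. Knuth and R. W. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence*, 6:293–326, 1975.
- R. E. Korf and D. M. Chickering. Best-first minimax search. *Artificial Intelligence*, 84:299–337, 1996.
- J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence*, 14:113–138, 1980.
- I. Roizen and J. Pearl. A minimax algorithm better than alpha-beta? Yes and no. *Artificial Intelligence*, 21:199–220, 1983.
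- M. Saks and A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 29–38, 1986.
- Y. Shoham and S. Toledo. Parallel randomized best-first minimax search. *Artificial Intelligence*, 137:165–196, 2002.
- G. C. Stockman. A minimax algorithm better than alpha-beta? *Artificial Intelligence*, 12:179–196, 1979.
- M. Tarsi. Optimal search on some game trees. *Journal of the ACM*, 30:389–396, 1983.
- L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5:363–366, 1984.

## Appendix

The proofs follow the order of the statements.

### A.1 Oscillations of the Search

**Proof of Lemma 4.** A state of height $1$ is resolved by its first visit, so the claim holds for it. Let $s$ have height at least $2$. By symmetry, suppose that its mover is player 1.

For a child $y$, put $t_0(y)=1$ if $y$ is immediate and $t_0(y)=0$ otherwise. This is the number of visits to $y$ during the first visit to $s$. Let $t(y)$ be the first $t\ge t_0(y)$ with $V_t(y)\notin W$. By definition, $X_W(y)$ is the side of $V_{t(y)}(y)$. Also, $t(y)=\tau_W(y)$ whenever $f(y)\in W$.

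Each of the visits number $2,\dots,\tau_W(s)$ to $s$ begins with $V(s)\in W$, and so passes to a child whose current value is in $W$. Thus, after $\tau_W(s)$ visits to $s$, each child $y$ has received at most $t(y)$ visits, with equality if its value is outside $W$.

If $Y_W(s)=+1$, some child then has value at least $\beta$, and that child has $X_W(y)=+1$. If $Y_W(s)=-1$, every child has value at most $\alpha$. Every child therefore has $X_W(y)=-1$ and has received $t(y)$ visits. This proves both assertions. ∎

**Proof of Lemma 5.** Put $W_d=W_{d-1}$, and consider the path from the root to the given state. We show, from the top down, that its state $s$ of height $j$ receives at least $\tau_{W_j}(s)$ visits. This holds for the root, which is visited until its value is infinite.

Suppose that it holds for $s$ of height $j+1$. Since $W_j\subseteq W_{j+1}$, the state $s$ receives at least $\tau_{W_j}(s)$ visits. Each child $y$ is good, so $X_{W_j}(y)=Y_{W_j}(y)$ is favorable at $y$, hence unfavorable at $s$. By Lemma 4, $Y_{W_j}(s)$ is unfavorable at $s$, and each child $y$ receives at least $\tau_{W_j}(y)\ge1$ visits. This completes the induction.

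A bad state of height $j$ violates the hypothesis only for the states of height $h$ below its parent. These form a fraction $b\cdot b^{-(d-j)}$ of that level. Summing over the bad states gives the last claim. ∎

### A.2 The Exit Side of One Window

**Proof of Lemma 6.** Let $G=g\circ g$. Its derivative $G'(x)=b^2(x-x^{b+1})^{b-1}$ strictly increases and then strictly decreases on $[0,1]$. By Rolle's theorem, $0,\xi,1$ are the only fixed points of $G$. Since $G'(\xi)=\lambda^2>1$ and $G'(1)=0$, there is $c_1\in(0,1)$ with
$$G(x)-x\ge c_1m(x)\quad\text{on }[\xi,1],\qquad\text{where } m(x)=\min(x-\xi,1-x).$$
Put $K=2(b+1)/c_1$.

*Leaving the fixed point.* Let $z_i=(-\lambda)^{-i}(p_i-\xi)$. Taylor's formula gives $|g(x)-\xi+\lambda(x-\xi)|\le b^2(x-\xi)^2$ on $[0,1]$. Hence
$$\Big|z_i-\sum_{t\le i}(-\lambda)^{-t}e_t\Big|\le b^2\sum_{t<i}\lambda^tz_t^2.\tag{2}$$
Let $\Lambda=\lambda/(\lambda-1)$, and let $n$ be the largest integer with $\lambda^n\le\gamma^{-1/2}$. The sum on the left of (2) has absolute value at most $\Lambda\gamma$. If $i\le n$ and $|z_t|\le2\Lambda\gamma$ for all $t<i$, the right side is $O(\gamma^2\lambda^n)=O(\gamma^{3/2})$, which is at most $\Lambda\gamma$ for small $\gamma$. By induction, these bounds hold for all $i\le n$.

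For $i\in\{n-1,n\}$, the terms of $S$ with $t>i$ sum to $O(\gamma\lambda^{-n})=O(\gamma^{3/2})$. Thus $z_i=S+O(\gamma^{3/2})$. Choose $i_0\in\{n-1,n\}$ with $(-1)^{i_0}S>0$. Since $\lambda^{i_0}\ge\lambda^{-2}\gamma^{-1/2}$, a large enough $C$ gives
$$p_{i_0}-\xi\ge\lambda^{i_0}\big(|S|-O(\gamma^{3/2})\big)\ge K\gamma.$$

*Approaching 1.* The map $g$ is $b$-Lipschitz, so $p_{i+2}\ge G(p_i)-(b+1)\gamma$. Whenever $\xi+K\gamma\le p_i\le1-K\gamma$, it follows that
$$p_{i+2}\ge p_i+\tfrac{c_1}2m(p_i).$$
Follow the indices $i_0,i_0+2,\dots$. The distance to $\xi$ grows by a factor of at least $1+c_1/2$ at each step until the midpoint of $[\xi,1]$ is passed. The distance to $1$ is then multiplied by at most $1-c_1/2$ at each step until $p_i\ge1-K\gamma$. This happens at an index $O(\ln(1/\gamma))$.

Finally, $G$ is increasing. For small $\gamma$, the inequality $p_i\ge1-K\gamma$ therefore implies
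$$p_{i+2}\ge1-K\gamma+c_1K\gamma-(b+1)\gamma\ge1-K\gamma.$$
The bound thus persists at all later indices of the same parity. ∎

**Proof of Proposition 7.** Put $e_0=p_0-\xi$ and $e_{i+1}=p_{i+1}-g(p_i)$. Consider the children of a state of height $k+i+1$. Let $E$ be the event that $X_W(y)$ is favorable at $y$ for every child $y$, and let $E'$ be the same event for $Y_W$. Lemma 4 gives $p_{i+1}=1-\Pr(E)$, and independence gives $\Pr(E')=p_i^b$. Hence
$$e_{i+1}=\Pr(E')-\Pr(E).$$
The two events coincide unless some child has an evaluation outside $W$. Together with hypothesis 2, this gives $|e_i|\le b\gamma$ for all $i$. Since $g$ is $b$-Lipschitz,
$$|p_i-\xi|\le b^i\gamma+(b+\dots+b^i)\gamma\le3b^i\gamma.\tag{3}$$

We now compute $e_{i+1}$ to first order. The probability that two children have evaluations outside $W$ is $O(\gamma^2)$. Suppose that exactly one child $y$ does.

- If $f(y)$ is on the side favorable at $y$, then $y$ is the worst child for its parent, so it is not immediate. The events differ exactly when $Y_W(y)$ is unfavorable and $Y_W$ is favorable at all the other children. In that case only $E$ holds.
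- If $f(y)$ is on the other side, then $y$ is the best child. The events differ exactly when the parent's coin shows tails and $Y_W$ is favorable at all the children. In that case only $E'$ holds.

Each other child independently has its evaluation in $W$ and a favorable $Y_W$ with probability $p_i+O(\gamma)$. As $U_i,D_i\le\gamma$, we obtain
$$e_{i+1}=-b\,p_i^{b-1}\big(U_i-(1-q)D_i\big)+O(\gamma^2).$$
This also holds when the children are leaves, since then $e_{i+1}=U_i=D_i=0$. By (3) and hypothesis 3,
$$e_{i+1}=-\lambda\big((1-\xi)u_i-(1-q)\xi\,l_i\big)+O\big(\gamma\min(1,b^i\gamma)\big).$$
We have $\min(1,b^i\gamma)\le(b^i\gamma)^\kappa=\lambda^{i/2}\gamma^\kappa$. Summing gives
$$\sum_{i\ge0}(-\lambda)^{-i}e_i=\Delta+O(\gamma^{1+\kappa}).$$
For $C_0$ large, this sum has the sign of $\Delta$ and absolute value at least $C_0\gamma^{1+\kappa}/2\ge C_0\gamma^{3/2}/2$. Lemma 6, with $b\gamma$ in place of $\gamma$, concludes the proof. ∎

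### A.3 The Critical Game

**Proof of Theorem 8.** We apply Proposition 7 with $k=0$, so that $p_0=\xi$.

*The hypotheses.* Let $W=(\alpha,\beta)$ be a window whose complement has mass at most $\gamma$ under each of the four laws. Hypotheses 1 and 2 then hold. Put $u_0=l_0=0$. For $y$ of height $i\ge1$, let $u_i$ be the probability that $f(y)$ is outside $W$ on the favorable side, given that $y$ is lost. Let $l_i$ be the probability that it is outside $W$ on the unfavorable side, given that $y$ is won.

The variable $Y_W(y)$ is determined by the gains, the coins, and the evaluations of the strict descendants of $y$. It is therefore independent of $f(y)$ given $M(y)$. If $u_i'$ is defined like $u_i$ but given that $y$ is won, then
$$U_i-(1-p_i)u_i=(u_i'-u_i)\Pr\big(y\text{ is won and }Y_W(y)\text{ is unfavorable}\big).$$
This has absolute value at most $\gamma\Pr(Y_W(y)\ne M(y))$. The same argument gives the same bound for $|D_i-p_il_i|$.

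By Lemma 4, $Y_W(y)=M(y)$ unless some non-terminal strict descendant of $y$ has its evaluation outside $W$. There are fewer than $b^i$ such descendants, so hypothesis 3 holds.

*The value of $\Delta$.* The weights $\lambda^{-i}$ sum to $1/(\lambda^2-1)$ over even $i\ge2$, and to $\lambda/(\lambda^2-1)$ over odd $i$. Hence $\Delta=H(\beta)-L(\alpha)$, where
$$H(\beta)=\frac{(1-\xi)\,\mu_{1,-}([\beta,\infty))+\lambda(1-q)\xi\,\mu_{2,-}([\beta,\infty))}{\lambda^2-1},$$
$$L(\alpha)=\frac{\lambda(1-\xi)\,\mu_{2,+}((-\infty,\alpha])+(1-q)\xi\,\mu_{1,+}((-\infty,\alpha])}{\lambda^2-1}.$$
Put $C_1=\max\big(1,(\lambda^2-1)/(1-\xi)\big)$. Both functions are continuous and monotone, and take every value in $(0,1/C_1)$. For $x$ in this interval, fix $\alpha(x)$ and $\beta(x)$ with $L(\alpha(x))=H(\beta(x))=x$. Then $\alpha(x)$ increases with $x$ and $\beta(x)$ decreases.

*The windows.* Let $\rho=e^{-1/C_0}$ and $h_0=\lceil C_2\ln(2/\delta)\rceil$, where $C_2$ is large enough in terms of $b$. For $j\ge h_0$, define
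$$W_j=\begin{cases}\big(\alpha(\rho^{j+1}),\ \beta(\rho^j)\big)&\text{if $j$ is even,}\\ \big(\alpha(\rho^j),\ \beta(\rho^{j+1})\big)&\text{if $j$ is odd.}\end{cases}$$
The half-line below the left endpoint has $\mu_{2,+}$-mass at most $C_1\rho^j\le\delta$. The half-line above the right endpoint has $\mu_{1,-}$-mass at most $C_1\rho^j$. By regularity, the two half-lines have total mass at most
$$\gamma_j=2(C_1\rho^j)^{1-\kappa/3}$$
under each of the four laws. Since $\gamma_j<1$, the endpoints are in the right order. By construction, $W_j\subseteq W_{j+1}$.

For $W_j$ we have $\Delta=(-1)^j(1-\rho)\rho^j$. Since $(1-\kappa/3)(1+\kappa)\ge1+\kappa/2$, we also have $\gamma_j^{1+\kappa}=O(\rho^{j(1+\kappa/2)})$. For $C_2$ large and $j\ge h_0$, it follows that $\gamma_j\le1/C_0$ and $|\Delta|\ge C_0\gamma_j^{1+\kappa}$. Finally, $\gamma_j\ge\rho^j$ gives $C_0\ln(1/\gamma_j)\le j$. Proposition 7 applies with $i=j$ and yields
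$$\Pr(\text{a given state of height $j$ is bad})\le(C_0+1)\gamma_j\le\rho^{j/2}.\tag{4}$$

*Counting.* The root is always expanded. By Lemma 5 and (4), a given state of height $h\in[h_0,d-1]$ remains unexpanded with probability at most $b\sum_{j\ge h}\rho^{j/2}$. For $C_2$ large, this sum is at most $\min(\rho^{h/4},1/4)$. This proves the first assertion.

Whether a state is bad depends only on its subtree, so the $b^{d-j}$ states of height $j$ are bad independently. With $\theta=\max(\rho^{1/4},b^{-1/2})<1$, we get
$$\mathbb E|B_j-\mathbb EB_j|\le\big(\rho^{j/2}b^{-(d-j)}\big)^{1/2}\le\theta^d.$$
Since $b\sum_{j=h_0}^{d-1}\mathbb EB_j\le1/4$, Markov's inequality gives $b\sum_{j=h_0}^{d-1}B_j\le1/2$ with probability at least $1-4bd\theta^d$. On that event, Lemma 5 and (1) give $I\ge b^{d-h_0}/2$. This proves the second assertion. ∎

**Proof of Corollary 9.** *Lower bound.* Let $Q(x)$ be the probability that a standard normal variable is at least $x$. For $x\ge0$,
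$$e^{-(x+2)^2/2}\le Q(x)\le e^{-x^2/2},$$
where the first inequality follows by integrating the density over $[x,x+1]$. Choose $R>2$ with $\big((R-2)/(R+2)\big)^2\ge1-\kappa/3$.

Suppose that one of the laws gives a half-line the mass $Q(x)$, with $x\ge R/\sigma$. Every other law gives it mass at most $Q(x-2/\sigma)$. As $\sigma\le1$, we have $(x-2/\sigma)/(x+2)\ge(R-2)/(R+2)$, and so
$$Q(x-2/\sigma)\le e^{-(1-\kappa/3)(x+2)^2/2}\le Q(x)^{1-\kappa/3}.$$
The evaluation is therefore $\delta$-regular with $\delta=Q(R/\sigma)\ge e^{-(R+2)^2/(2\sigma^2)}$. Theorem 8 gives the lower bounds.

*Upper bound.* Let $s$ have height $h$. With probability at least $1-b^he^{-1/(2\sigma^2)}$, all its non-terminal strict descendants have evaluations of the correct sign. Backing up preserves correct signs, and a visit passes to a child with the same current value as its parent. On this event, every expanded state below $s$ is thus joined to $s$ by a path along which $M$ is constant.

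A lost state has $b$ children with the same value of $M$, and they are won. A won state has on average $b(1-\xi)/\xi=\lambda$ such children, and they are lost. Given the values of the children, their subtrees are independent, each conditioned only on its own value. The expected number of states joined to $s$ by such a path is therefore $O((b\lambda)^{h/2})$.

The subtree of $s$ has at most $b^h$ non-terminal states, and at most $b^{d-h}$ states of the game have height greater than $h$. Hence
$$b^{-d}\,\mathbb EN=O\big(b^{-h}+(\lambda/b)^{h/2}+b^he^{-1/(2\sigma^2)}\big).$$
Taking $h=\lceil1/(4\sigma^2\ln b)\rceil\le d$ proves the upper bound. ∎

### A.4 Evaluations of the Correct Sign

**Proof of Theorem 10.** Throughout, $d$ is large in terms of $b$. Put $\eta=d^{-3/\kappa}\le d^{-6}$. Let $k=O(\ln d)$ be the least even integer with $b^{(k-4)/2}\ge\eta^{-2}$.

*The game.* Label the states positive or negative as follows.

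- Every state of height at least $k$ is positive.
- A positive non-terminal state of even height at most $k$ has exactly one positive child, its first.
- All children of a positive state of odd height are positive.
- All children of a negative state are negative.

Give each leaf its label as its gain. The labels satisfy the minimax recursion, so they are the values of $M$. Positive states have evaluations in $(0,2)$, and negative states have evaluations in $(-2,0)$.

*Exits at height $k$.* For $x,y\in[0,1/4]$, fix $\alpha(x),\beta(y)\in[0,2]$ with
$$\Pr(1+Z\le\alpha(x))=x,\qquad\Pr(1+Z\ge\beta(y))=y,$$
taking $\alpha(0)=0$ and $\beta(0)=2$. Let $W=(\alpha(x),\beta(y))$, and let $\pi(x,y)$ be the probability that $Y_W(s)=+1$ for a state $s$ of height $k$.

Raising the lower end of a window can change the exit side only from $+1$ to $-1$. Lowering the upper end can change it only from $-1$ to $+1$. Thus $\pi$ is non-increasing in $x$ and non-decreasing in $y$. It is also continuous, because moving an end changes $Y_W(s)$ only if that end passes one of the finitely many evaluations below $s$.

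All values of a negative state are negative, so $X_W=Y_W=-1$ there. If $x=y=0$, all evaluations of positive states lie in $W$, and Lemma 4 gives $Y_W=M$ by induction. Hence $\pi(0,0)=1$.

Now take $y=0$. Suppose that, for some positive state of height $3$ below $s$, its first two children have evaluations at most $\alpha(x)$. One of them is not immediate and has $X_W=-1$, so this state of height $3$ has $Y_W=-1$. No evaluation reaches $\beta(0)$, so $Y_W=-1$ implies $X_W=-1$ at every state. Moreover, each state of player 1 on the path up to $s$ has only one positive child. Lemma 4 therefore propagates the side $-1$ up to $s$. There are $b^{(k-4)/2}\ge\eta^{-2}$ positive states of height $3$ below $s$, so
$$\pi(\eta,0)\le(1-\eta^2)^{\eta^{-2}}\le1/e.$$

*The value of $\Delta$.* The game is fixed, so the evaluation of a state is independent of its exit side $Y_W$. Hypothesis 3 of Proposition 7 thus holds without error, with $(u_i,l_i)=(y,x)$ for even $i$ and $(u_i,l_i)=(x,y)$ for odd $i$. We obtain
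$$\Delta(x,y)=\pi(x,y)-\xi+A_+y-A_-x,$$
where
$$A_+=\frac{\lambda^2(1-\xi)+\lambda(1-q)\xi}{\lambda^2-1},\qquad A_-=\frac{\lambda(1-\xi)+\lambda^2(1-q)\xi}{\lambda^2-1}.$$
Both coefficients lie between positive constants depending only on $b$.

*The windows.* We have $\Delta(0,0)=1-\xi>0$ and $\Delta(\eta,0)\le1/e-\xi<-\eta$. Starting from $(0,0)$, raise $x$ until $\Delta=-\eta$, which happens with $x\le\eta$. Then, for $d$ further steps, alternately raise $y$ until $\Delta=\eta$ and raise $x$ until $\Delta=-\eta$.

By the continuity and monotonicity of $\pi$, each of these steps is possible and increases its coordinate by at most $2\eta/\min(A_+,A_-)$. Both coordinates remain $O(d\eta)$, and in particular below $1/4$.

Let $j_0$ be the odd element of $\{d-1,d\}$. Name the successive windows $W_{j_0},W_{j_0-1},\dots$. They satisfy $W_j\subseteq W_{j+1}$, and $\Delta=(-1)^j\eta$ for $W_j$.

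For each of these windows, $x+y=O(d\eta)$ and $|\pi-\xi|\le\eta+A_+y+A_-x=O(d\eta)$. Hypotheses 1 and 2 of Proposition 7 therefore hold with $\gamma=C_3d\eta$, for a constant $C_3$. Moreover,
$$\gamma^{1+\kappa}=O(d^{\kappa-2}\eta),$$
so $|\Delta|=\eta\ge C_0\gamma^{1+\kappa}$ for large $d$.

*Counting.* Put $h=k+\lceil C_0\ln(1/\gamma)\rceil=O(\ln d)$. Since $k$ is even, Proposition 7 shows that a state of height $j\in[h,d-1]$ is bad with probability at most $(C_0+1)\gamma$. By Lemma 5, the expected fraction of unexpanded states of height $h$ is $O(d\gamma)=O(d^{-4})$. By Markov's inequality and (1), with probability $1-O(d^{-4})$ we have $I\ge b^{d-h}/2\ge b^d/d^C$. ∎

### A.5 Depth-First Search

**Proof of Proposition 11.** Let $w_h$ and $\ell_h$ be the expected numbers of states that $\mathrm{DF}$ expands to resolve a state of height $h$, given that it is won and lost respectively. Then $w_0=\ell_0=0$ and $w_1=\ell_1=1$.

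Let $h\ge2$. At a lost state, all children are solved, so $\ell_h=1+bw_{h-1}$. At a won state, the search solves the won children that precede the first lost child, and then that child. A given won child precedes a given lost child with probability $Q(\sqrt2/\sigma)\le e^{-1/\sigma^2}$. Given the minimax values of the children, their evaluations are independent of the costs of solving them. With $t=(b-1)e^{-1/\sigma^2}$, we obtain
$$w_h\le1+\ell_{h-1}+tw_{h-1}=2+tw_{h-1}+bw_{h-2}.$$
Since $b\ge2$, this gives $w_h+2\le t(w_{h-1}+2)+b(w_{h-2}+2)$. The number $r=\sqrt b+t$ satisfies $r^2\ge tr+b$. By induction $w_h+2\le3r^h$, and then $\ell_h=O(r^h)$.

If $f$ always has the sign of $M$, a lost child comes first at every won state. The same recurrences then hold deterministically with $t=0$, in any game, which gives $N=O(b^{d/2})$. ∎
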